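# Accelerated derivative-free minimization of smooth convex functions with unknown diagonal scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated coordinate descent needs a Lipschitz constant for every variable, and a derivative-free solver does not have these constants. This paper gives a randomized method, called `ASDFO`, that learns them from function values. For smooth convex functions of $n$ variables it attains, up to an absolute factor, the expected error bounds of accelerated coordinate descent with known constants. If the constants are initially known up to a factor $\chi$ and the function values are sufficiently accurate, learning adds only $O(n\log n\log 2\chi)$ expected evaluations. In particular, suppose that some unknown diagonal scaling gives a strongly convex function the condition number $\kappa$. Given $\kappa$ and a bound $\Delta$ on the initial error, an expected error $\varepsilon$ is reached with $O(n\sqrt\kappa\log(\Delta/\varepsilon)+n\log n\log 2\kappa)$ exact function values in expectation. We also exhibit convex problems that the method solves with $O(n\log^2n)$ expected function values, whereas every randomized method needs $\Omega(n)$ calls to an oracle for the value and the gradient.

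**Keywords.** Derivative-free optimization; diagonal scaling; accelerated coordinate descent; finite differences; complexity

**AMS Subject Classification:** primary 90C56; secondary 90C25, 90C60.

## 1 Introduction

We consider the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2, \tag{1}$$

with cost measured by the number of function evaluations. We write $g$ for the unavailable gradient, $e_i$ for the coordinate vectors, and $\|u\|_d^2:=\sum_i d_iu_i^2$ for a positive vector $d$. Throughout, $\ell:=\lceil\log_2n\rceil$.

The solver `SSDFO` of Kimiaei, Neumaier & Faramarzi [8] uses two kinds of finite differences. A complete gradient costs $n$ evaluations. A directional derivative costs one evaluation and serves only the line search. From recent steps and gradient differences, the solver also builds a diagonal matrix that compensates for badly scaled variables. Its complexity bound gains nothing from this matrix.

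This suggests a question. *How many function values does it cost to learn the diagonal scaling well enough for an accelerated rate, and which kind of finite difference should be used to learn it?* We show that the cheap directional derivative does this at an additive cost nearly linear in $n$. With complete gradients the cost can be quadratic in $n$.

We assume that

**(A1)** $f$ is convex and continuously differentiable, and has a minimizer $\widehat x$ with value $\widehat f$;

**(A2)** there are unknown $L_i>0$ with $|g_i(x+te_i)-g_i(x)|\le L_i|t|$ for all $x,t,i$.

Where stated, we also assume that

**(A3)** $f(x+u)\ge f(x)+g(x)^Tu+\frac1{2\kappa}\|u\|_L^2$ for all $x,u$.

If $D/\kappa\preceq\nabla^2f\preceq D$ everywhere for some positive diagonal matrix $D$, then (A2) and (A3) hold with $L_i=D_{ii}$. For a starting point $x_0$ and $\alpha\in[0,1]$, put

$$S:=\sum_iL_i^{\alpha/2},\qquad R^2:=\sum_iL_i^{1-\alpha}(x_{0,i}-\widehat x_i)^2. \tag{2}$$

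For $\alpha=0$ we have $S=n$, and $R$ does not depend on the units of the variables. For $\alpha=1$, $R$ is the Euclidean distance.

### 1.1 Related work

**Known constants.** Nesterov [12] introduced accelerated coordinate descent; see also Lee & Sidford [10]. Allen-Zhu et al. [1] and Nesterov & Stich [13] obtained the expected error $O(S^2R^2/N^2)$ after $N$ coordinate steps. These methods take the $L_i$ as input. For a quadratic function, the $L_i$ can be read off from second differences. For other functions, the curvature at $x_0$ may be far below the curvature met later.

**Unknown constants.** Nesterov [12] estimates the $L_i$ by backtracking, but without acceleration. Ivanova et al. [4] accelerate that method by an outer Euclidean proximal loop, so their bound depends on the scaling. Kunstner et al. [9] compete with the best diagonal scaling up to a factor $\sqrt{2n}$, using gradients and without acceleration.

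Jambulapati et al. [5] compute nearly optimal scalings of a fixed matrix. They also show that Jacobi scaling gives a condition number of at most $\kappa^2$, and that this is sharp. Tyurin et al. [17, Table 37] consider unknown diagonal weights with complete gradients and a known optimal value.

Table 1 compares the bounds known to us that are independent of the scaling.

| method | needs the $L_i$ | evaluations per constant error reduction |
|---|---|---|
| accelerated coordinate descent [10, 12] | yes | $n\sqrt\kappa$ |
| coordinate descent with backtracking [12] | no | $n\kappa$ |
| Jacobi scaling, then accelerated gradients (cf. [5]) | no | $n\kappa$ |
| multidimensional backtracking [9] | no | $n^{3/2}\kappa$ |
| `ASDFO` | no | $n\sqrt\kappa$ |

Table 1: Leading orders when the best diagonal scaling gives the condition number $\kappa$. A partial derivative counts as one evaluation.

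Cutting plane methods such as Protasov's [15] are insensitive to conditioning, but their bounds are at least quadratic in $n$. For the complexity with exact function values in the Euclidean setting, see Wu et al. [18].

### 1.2 Overview of the new method

Backtracking is hard to combine with accelerated coordinate steps. The extrapolated point depends on the estimates $d_i$ of all the $L_i$, so one underestimate can spoil it long before that coordinate is drawn. Moreover, rejecting a step because of the coordinate drawn biases the gradient estimate.

`ASDFO` therefore separates *steps* from *audits*.

- A step is an accelerated coordinate step as in [1, 13]. Its gradient information is never rejected.
- An audit draws a coordinate with probability proportional to its share of the squared, scaled gradient. It doubles $d_i$ if this coordinate fails a descent test.
- Two random directional derivatives decide between a step and an audit. The odds of an audit are proportional to the variance that the step would incur.

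With these choices, the harm done by underestimated coordinates during steps cancels against the progress made during audits. The main results are Theorems 3.2, 3.3, 4.1 and 5.1.

Several tools come from elsewhere. The treatment of a growing metric is that of dual averaging [11]. Sampling a coordinate from linear measurements with the help of exponential variables is known from data streams [6]. Adaptive search for large coordinates is known from sparse recovery [3] and has been used for sparse gradients in DFO [16]. The threshold that controls the audits is updated like the wealth in coin betting [14].

## 2 Ingredients

In this section a point $y$, a positive vector $d$, and a positive probability vector $\pi$ are fixed. We write $g:=g(y)$ and

$$b_I:=\sum_{i\in I}\pi_i\,g_i^2/d_i,\qquad b:=b_{\{1,\dots,n\}}. \tag{3}$$

### 2.1 Finite differences

The method uses approximate values $\widetilde f(x)$ and approximate directional derivatives $\widetilde g_u(y)$. These are deterministic measurable functions of their arguments, and the latter may depend on $d$. We say that they have *accuracy* $\nu\ge0$ if

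$$|\widetilde f(x)-f(x)|\le\nu^2/4,\qquad|\widetilde g_u(y)-g(y)^Tu|\le\nu\|u\|_d\qquad\text{for all }x,y,u. \tag{4}$$

The following is a scaled form of the usual estimate, cf. [8, Theorem 3.1].

**2.1 Proposition.** *Assume (A1) and (A2). Let $|\widetilde f-f|\le\omega$ with $\omega>0$, and let $L_i\le\chi d_i$ for all $i$, with $\chi\ge1$. Put $\widetilde g_0:=0$ and, for $u\neq0$,*

$$\widetilde g_u(y):=\frac{\widetilde f(y+hu)-\widetilde f(y)}h,\qquad h:=\frac{2}{\|u\|_d}\sqrt{\frac{\omega}{n\chi}}. \tag{5}$$

*Then (4) holds with $\nu=2\sqrt{n\chi\omega}$.*

*Proof.* By (A2),

$$f(y+te_i)\le f(y)+tg_i+\tfrac12L_it^2. \tag{6}$$

The point $y+hu$ is the mean of the points $y+nhu_ie_i$. Hence convexity gives

$$0\le f(y+hu)-f(y)-hg^Tu\le\tfrac n2h^2\|u\|_L^2.$$

The error in (5) is therefore at most $\frac12n\chi h\|u\|_d^2+2\omega/h=\nu\|u\|_d$. Finally, $\omega\le\nu^2/4$. □

### 2.2 `coordTest`

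For a coordinate $i$, `coordTest` computes

$$\widetilde g_i:=\widetilde g_{e_i}(y),\qquad\widetilde w_i:=\widetilde g_i/\sqrt{d_i},\qquad y^i:=y-(\widetilde g_i/d_i)e_i.$$

The coordinate *passes* if

$$\widetilde f(y^i)\le\widetilde f(y)-\tfrac12\widetilde w_i^2+\nu|\widetilde w_i|+\tfrac12\nu^2, \tag{7}$$

and *fails* otherwise.

**2.2 Proposition.** *Assume (A2) and (4), and put $w_i:=g_i/\sqrt{d_i}$. If $i$ fails, then $d_i<L_i$. If $i$ passes, then*

$$f(y^i)\le f(y)-\tfrac12w_i^2+2\nu|w_i|+\tfrac32\nu^2. \tag{8}$$

*Proof.* We have $|\widetilde w_i-w_i|\le\nu$. If $d_i\ge L_i$, then (6) gives

$$f(y^i)-f(y)\le-w_i\widetilde w_i+\tfrac12\widetilde w_i^2\le-\tfrac12\widetilde w_i^2+\nu|\widetilde w_i|,$$

and (7) follows from (4).

If (7) holds, then $f(y^i)-f(y)\le-\frac12(|\widetilde w_i|-\nu)^2+\frac32\nu^2$. The number $|\widetilde w_i|-\nu$ differs from $|w_i|$ by at most $2\nu$, so its square is at least $w_i^2-4\nu|w_i|$. □

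### 2.3 `probe`

For an index set $I$, `probe` draws independent normal variables $\xi_i,\xi_i'$ ($i\in I$) with mean $0$ and variance $\frac12$. It forms the directions $u,u'$ supported on $I$ with

$$u_i:=\xi_i\sqrt{\pi_i/d_i},\qquad u_i':=\xi_i'\sqrt{\pi_i/d_i},$$

and returns $\widetilde r:=\big(\widetilde g_u(y)^2+\widetilde g_{u'}(y)^2\big)^{1/2}$. Every call uses new random variables.

Let $r$ be the same quantity formed with exact derivatives. Since $g^Tu$ and $g^Tu'$ are independent centered normal variables with variance $b_I/2$, the variable $r^2$ is exponential with mean $b_I$. By (4),

$$|\widetilde r-r|\le\nu\rho,\qquad\rho^2:=\sum_{i\in I}\pi_i(\xi_i^2+\xi_i'^2). \tag{9}$$

**2.3 Proposition.** *Assume (4). Let $I=\{1,\dots,n\}$, let $\tau>0$ with $\tau\ge420\nu^2$, and put*

$$q:=\mathbf E\exp(-\widetilde r^2/\tau),\qquad o:=(1-q)/q.$$

*Then $|\tau o-b|\le b/8+22\nu^2$. If $\nu=0$, then $\tau o=b$.*

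*Proof.* Let $v_i:=g_i\sqrt{\pi_i/d_i}$, so that $v^Tv=b$. For $\lambda\ge0$ and $\eta>-1$, Gaussian integration and the determinant formula for a rank one update give

$$\Big(\mathbf E\,e^{-\lambda r^2-\eta\rho^2}\Big)^{-1}=\prod_i(1+\eta\pi_i)\cdot\Big(1+\lambda\sum_i\frac{v_i^2}{1+\eta\pi_i}\Big). \tag{10}$$

This settles the case $\nu=0$.

In general, (9) gives $|\widetilde r^2-r^2|\le r^2/20+21\nu^2\rho^2$. Put $t:=21\nu^2/\tau\le1/20$. Using (10) with $\eta=\pm t$, we obtain

$$(1-t)\Big(1+\frac{19b}{20\tau}\Big)\le1+o\le e^t\Big(1+\frac{21b}{20\tau}\Big).$$

Hence $0.9\,b-21\nu^2\le\tau o\le1.11\,b+22\nu^2$. □

### 2.4 `locate`

`locate` starts with $I=\{1,\dots,n\}$. While $|I|>1$, it splits $I$ into its first $\lceil|I|/2\rceil$ elements and the rest. It probes both parts and keeps the one with the larger result, taking the first in case of a tie. It returns the remaining index. This needs at most $4\ell$ directional derivatives.

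**2.4 Proposition.** *Assume (4). For every index set $J$, the probability $P$ that `locate` returns an element of $J$ satisfies*

$$|bP-b_J|\le10\,\ell\,\nu\sqrt{nb}.$$

*Proof.* We may assume $b>0$. Of two independent exponential variables with means $b_{I_1}$ and $b_{I_2}$, the first is larger with probability $b_{I_1}/(b_{I_1}+b_{I_2})$. So with exact derivatives, each set $I$ of the bisection tree is reached with probability $b_I/b$, and $P=b_J/b$.

Now run the exact and the inexact search with the same random variables. Consider a set $I$ with $b_I>0$ that is split. Let $\Xi$ be the vector of the $2|I|$ normal variables used there, and let $r_1,r_2$ be the exact results. By (9), the two searches can decide differently only in the event

$$\mathcal E:=\{|r_1-r_2|\le\sqrt2\,\nu\|\Xi\|\}.$$

This event depends only on $\Xi/\|\Xi\|$, so it is independent of $\|\Xi\|$. By Markov's inequality, $\|\Xi\|^2\le2|I|$ with probability at least $\frac12$. Therefore

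$$\Pr(\mathcal E)\le2\Pr\big(|r_1-r_2|\le2\nu\sqrt{|I|}\big).$$

One of $r_1^2,r_2^2$ has a mean $\beta\ge b_I/2$. The corresponding $r_j$ has the density $(2r/\beta)e^{-r^2/\beta}\le2/\sqrt{eb_I}$ and is independent of the other. It follows that

$$\Pr(\mathcal E)\le16\nu\sqrt{|I|/(eb_I)}\le10\nu\sqrt{|I|/b_I}.$$

The two searches thus separate with probability at most $(10\nu/b)\sum_I\sqrt{|I|b_I}$, where the sum runs over the sets of the tree with $|I|>1$. These lie on $\ell$ levels, and the sets on one level are disjoint. By the Cauchy–Schwarz inequality, each level contributes at most $\sqrt{nb}$ to the sum. □

## 3 A basic version of `ASDFO`

### 3.1 `ASDFO-basic`

The name stands for *audited scaling* in DFO. The algorithm stores $O(n)$ numbers.

---

**Algorithm 1** `ASDFO-basic`

**Input:** a starting point $x_0$, a positive vector $d^0$, and the number $N$ of steps.

**Requirements:** $\alpha\in[0,1]$, the accuracy $\nu\ge0$, and a smallest threshold $\underline W>0$.

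**Output:** the point $x_N$ and the final vector $d$.

1. Set $x:=x_0$, $d:=d^0$, $\theta:=0\in\mathbb R^n$, $A:=0$, $W:=\underline W$, $k:=0$.
2. Set $s:=\sum_jd_j^{\alpha/2}$. For all $j$, set $\pi_j:=d_j^{\alpha/2}/s$, $m_j:=d_j^{1-\alpha}$, and $z_j:=x_{0,j}-\theta_j/m_j$.
3. Let $a>0$ solve $4s^2a^2=A+a$. Set $A^+:=A+a$ and $y:=(Ax+az)/A^+$. Evaluate $\widetilde f(y)$.
4. Compute $\widetilde r$ by `probe` on $\{1,\dots,n\}$. With probability $\exp(-A^+\widetilde r^2/(2W))$ go to line 5. Otherwise go to line 8.
5. *(Step.)* Draw $i$ from $\pi$ and call `coordTest`. Set $x:=y^i$ if $i$ passes, and $x:=y$ if it fails. In both cases set $\theta_i:=\theta_i+a\widetilde g_i/\pi_i$ and $A:=A^+$.
6. *(Optional.)* Replace $x$ by any point whose value of $\widetilde f$ is no larger.
7. Set $k:=k+1$ and $x_k:=x$. Stop if $k=N$. Otherwise go to line 2.
8. *(Audit.)* Obtain $i$ from `locate` and call `coordTest`. If $i$ passes, set $W:=\frac32W$. If $i$ fails, set $d_i:=2d_i$ and $W:=\max(\frac12W,\underline W)$. Go to line 2.

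---

A *pass* runs from line 2 to the end of a step or an audit. Let $N_+$ and $N_-$ be the numbers of passed and failed audits. We count a directional derivative as one evaluation and leave out any work in line 6. The algorithm then uses at most

$$5N+(4\ell+5)(N_++N_-) \tag{11}$$

evaluations.

We assume $d_i^0<2L_i$ for all $i$, as holds for any underestimate. By Proposition 2.2, $d_i<2L_i$ then holds throughout. Hence

$$B(d):=\sum_i\lceil\log_2(L_i/d_i)\rceil$$

is nonnegative and drops by one in every failed audit. In particular, $N_-\le B:=B(d^0)$.

Let $s_0$ be the initial value of $s$, so that $s_0\le s\le2^{\alpha/2}S$. Line 3 gives

$$\sqrt{A^+}-\sqrt A=\frac a{\sqrt{A^+}+\sqrt A}\in\Big[\frac1{4s},\frac1{2s}\Big].$$

Consequently,

$$A\ge\frac{k^2}{2^{4+\alpha}S^2}\ \text{ after $k$ steps},\qquad A^+\le\overline A:=\frac{N^2}{4s_0^2}\ \text{ in every pass}. \tag{12}$$

### 3.2 The potential

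Define the nonnegative quantities

$$\Phi:=A\big(f(x)-\widehat f\big)+\tfrac12\|z-\widehat x\|_m^2+\tfrac12\sum_i\big((2L_i)^{1-\alpha}-m_i\big)(x_{0,i}-\widehat x_i)^2,$$

$$\Psi:=\Phi+W+\tfrac12\underline W\,B(d),$$

where $m$ and $z$ are given by line 2 in terms of the current $d$ and $\theta$. Let $\Phi_k,\Psi_k$ be their values directly after the $k$th step, and put $\psi_k:=\mathbf E\Psi_k$. Initially,

$$\psi_0=2^{-\alpha}R^2+(1+B/2)\underline W. \tag{13}$$

**3.1 Proposition.** *Assume (A1), (A2), $d_i^0<2L_i$ for all $i$, and $\underline W\ge210\,\overline A\nu^2$. Assume that (4) holds in every pass. Then Algorithm 1 ends almost surely, and for $1\le k\le N$,*

$$\psi_k\le\psi_{k-1}+\nu\sqrt{\overline A\psi_{k-1}/2}+135\,\overline A\,n\ell^2\nu^2, \tag{14}$$

$$\mathbf Ef(x_k)-\widehat f\le2^{4+\alpha}S^2\psi_k/k^2, \tag{15}$$

$$\mathbf E(N_++N_-)\le3\,\mathbf EN_-+3\ln(\psi_N/\underline W). \tag{16}$$

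*Proof.* In parts (i)–(iii) we condition on the state at the beginning of a pass. This state determines $y$, the vector $\widetilde g:=(\widetilde g_i)_i$, and the set $J$ of coordinates that would fail `coordTest`. Let $\Delta\Psi$ be the change of $\Psi$ in the pass.

(i) *A step.* Convexity and the identity $A(y-x)=a(z-y)$ give

$$A^+\big(f(y)-\widehat f\big)\le A\big(f(x)-\widehat f\big)+a\,g^T(z-\widehat x). \tag{17}$$

The step changes $z$ to $z^+=z-a\widetilde g_ie_i/(\pi_im_i)$. Since $m_i\pi_i^2=d_i/s^2$ and $a^2s^2=A^+/4$,

$$\mathbf E\,\tfrac12\|z^+-\widehat x\|_m^2=\tfrac12\|z-\widehat x\|_m^2-a\,\widetilde g^T(z-\widehat x)+\frac{A^+}8\sum_i\pi_i\widetilde w_i^2. \tag{18}$$

The last sum is at most $(\sqrt b+\nu)^2$. Moreover, $\sum_i(g_i-\widetilde g_i)^2/m_i\le\nu^2s^2\sum_i\pi_i^2\le\nu^2s^2$, so that

$$a(g-\widetilde g)^T(z-\widehat x)\le a\nu s\sqrt{2\Phi}=\nu\sqrt{A^+\Phi/2}.$$

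Line 6 raises $f$ by at most $\nu^2/2$. By (8) and $\sum_i\pi_i|w_i|\le\sqrt b$, the new point $x^+$ therefore satisfies

$$\mathbf Ef(x^+)\le f(y)-\tfrac12(b-b_J)+2\nu\sqrt b+2\nu^2.$$

Together with (17) and (18), this yields

$$\mathbf E(\Delta\Psi\mid\text{step})\le\nu\sqrt{A^+\Phi/2}+A^+\Big(\tfrac18(\sqrt b+\nu)^2-\tfrac12(b-b_J)+2\nu\sqrt b+2\nu^2\Big). \tag{19}$$

(ii) *An audit.* An audit leaves $A$, $x$ and $\theta$ unchanged, and no $m_i$ decreases. The identity

$$\tfrac12\|z-\widehat x\|_m^2-\tfrac12\|x_0-\widehat x\|_m^2=\tfrac12\sum_i\theta_i^2/m_i-\theta^T(x_0-\widehat x)$$

shows that an audit never increases $\Phi$.

A passed audit raises $\Psi$ by $W/2$. A failed audit lowers $\Psi$ by at least $W/2$, because $\max(W/2,\underline W)\le W/2+\underline W/2$ and $B(d)$ drops by one. With $P$ from Proposition 2.4,

$$\mathbf E(\Delta\Psi\mid\text{audit})\le\tfrac12W(1-2P).$$

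(iii) *One pass.* Put $\tau:=2W/A^+\ge420\nu^2$. The probability of a step is the number $q$ of Proposition 2.3, and that of an audit is $qo$. Since $W/2=A^+\tau/4$ and $|1-2P|\le1$, Propositions 2.3 and 2.4 give

$$o\,\mathbf E(\Delta\Psi\mid\text{audit})\le\frac{A^+}4\Big(b-2b_J+20\ell\nu\sqrt{nb}+\frac b8+22\nu^2\Big). \tag{20}$$

When (19) and (20) are added, the terms containing $b_J$ cancel. The remaining factor of $A^+$ is

$$-\tfrac3{32}b+\big(\tfrac94+5\ell\sqrt n\big)\nu\sqrt b+\tfrac{61}8\nu^2\le-\tfrac3{32}b+7\ell\nu\sqrt{nb}+8\nu^2\le135\,n\ell^2\nu^2.$$

Here we maximized over $b$ and used $n\ell^2\ge2$. Thus

$$\mathbf E\,\Delta\Psi\le q\Big(\nu\sqrt{\overline A\Phi/2}+135\,\overline A\,n\ell^2\nu^2\Big). \tag{21}$$

(iv) *From one step to the next.* Condition on the state after step $k-1$. Let $\delta$ be the bracket in (21) with $\Phi_{k-1}$ in place of $\Phi$. By (ii), $\Phi\le\Phi_{k-1}$ until step $k$ is taken.

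Consider the process that equals $\Psi+\delta$ before step $k$ and equals $\Psi_k$ from then on. By (21) it is a nonnegative supermartingale, so it is almost surely bounded. If step $k$ were never taken, all but finitely many audits would pass and $W$ would tend to infinity. Hence step $k$ is taken almost surely.

By Fatou's lemma, the conditional expectation of $\Psi_k$ is at most $\Psi_{k-1}+\delta$. Jensen's inequality and $\Phi\le\Psi$ now give (14). Inequality (15) follows from (12) and $A(f(x)-\widehat f)\le\Psi$.

(v) *The number of audits.* At the end of the run,

$$\Psi_N\ge W\ge\underline W\,(3/2)^{N_+}2^{-N_-}.$$

Therefore $N_+\le2N_-+3\ln(\Psi_N/\underline W)$, and Jensen's inequality gives (16). □

### 3.3 Complexity with exact directional derivatives

In this case the method needs no upper bound on the $L_i$ or on $R$, and it may be run indefinitely.

**3.2 Theorem.** *Assume (A1), (A2), and $d_i^0<2L_i$ for all $i$. Run Algorithm 1 with exact values and directional derivatives, $\nu=0$, and any $\underline W>0$. Then for every $k\ge1$,*

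$$\mathbf Ef(x_k)-\widehat f\le\frac{16\,S^2\big(R^2+(B+2)\underline W\big)}{k^2}.$$

*The expected number of evaluations for the first $k$ steps is at most*

$$5k+3(4\ell+5)\Big(B+\ln\big(1+B/2+R^2/\underline W\big)\Big).$$

*Proof.* By (14), $\psi_k\le\psi_0$. Now combine (11), (13), (15) and (16) with $N=k$. □

Thus $\underline W$ may be chosen very small, at only logarithmic cost. The bound on the total cost of the audits does not depend on $k$.

### 3.4 Complexity with finite differences

For $\chi\ge1$, put

$$\Gamma:=n\chi^{1+\alpha}\big(N^2+Nn\ell^2+n\lceil\log_2\chi\rceil\big),\qquad C:=16000. \tag{22}$$

**3.3 Theorem.** *Assume (A1), (A2), $L_i/\chi\le d_i^0<2L_i$ for all $i$, and $|\widetilde f-f|\le\omega$ with $\omega>0$. Run Algorithm 1 with the differences (5), $\nu=2\sqrt{n\chi\omega}$, and $\underline W=210\,\overline A\nu^2$. Then*

$$\mathbf Ef(x_N)-\widehat f\le\frac{32\,S^2R^2}{N^2}+C\Gamma\omega, \tag{23}$$

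$$\mathbf E(N_++N_-)\le3\,\mathbf EN_-+3\ln\Big(2\Gamma+\frac{2S^2R^2}{N^2\omega}\Big), \tag{24}$$

*and $N_-\le n\lceil\log_2\chi\rceil$. In particular, if $N\ge8SR/\sqrt\varepsilon$ and $\omega=\varepsilon/(2C\Gamma)$, then $\mathbf Ef(x_N)-\widehat f\le\varepsilon$, and the expected number of function values is*

$$O(N+n\log n\log2\chi).$$

*Proof.* Since $d$ only grows, Proposition 2.1 applies in every pass. Also $N_-\le B\le n\lceil\log_2\chi\rceil$. From (14),

$$\psi_k\le\Big(1+\frac1{2N}\Big)\psi_{k-1}+\overline A\nu^2\Big(\frac N4+135\,n\ell^2\Big).$$

Using $(1+\frac1{2N})^N<2$, (13), and $210\le105Nn\ell^2$, we obtain

$$\psi_N\le2^{1-\alpha}R^2+480\,\overline A\nu^2\big(N^2+Nn\ell^2+B\big). \tag{25}$$

Since $s_0^2\ge S^2/\chi^\alpha$, we have $2^{4+\alpha}S^2\overline A/N^2\le8\chi^\alpha$. Now (23) follows from (15), (25), and $\nu^2=4n\chi\omega$.

Since $s_0^2\le2S^2$, we have $R^2/\underline W\le S^2R^2/(N^2\omega)$. So (24) follows from (16) and (25).

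For the stated $N$ and $\omega$, both terms in (23) are at most $\varepsilon/2$, and the logarithm in (24) is $O(\log\Gamma)$. Finally, $\ell\log\Gamma=O(N+n\log n\log2\chi)$, and (11) gives the count. □

Exact function values satisfy the error assumption for every $\omega>0$. In that case $\omega$ is merely a parameter that fixes the difference step.

## 4 Enhancements

### 4.1 Initial scaling and restarts

Under (A3), no information about the scaling has to be supplied. `ASDFO` takes as input $x_0$, $\kappa$, a bound $\Delta\ge f(x_0)-\widehat f$, and a tolerance $0<\varepsilon\le\Delta/2$.

---

**Algorithm 2** `ASDFO`

1. For all $i$, choose any $t_i\ne0$ and set $d_i:=\big(f(x_0+t_ie_i)-2f(x_0)+f(x_0-t_ie_i)\big)/t_i^2$.
2. Set $\alpha:=0$, $\chi:=\kappa$, $N:=\lceil16n\sqrt\kappa\rceil$, and take $\Gamma$ from (22).
3. For $j=1,\dots,\lceil\log_2(\Delta/\varepsilon)\rceil$, run Algorithm 1 as in Theorem 3.3 with $\omega=\omega_j:=2^{-j}\Delta/(2C\Gamma)$. Each run after the first starts from the point and the vector $d$ returned by the previous run.

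---

**4.1 Theorem.** *Assume (A1)–(A3) and exact function values. Then `ASDFO` returns a point $x$ with $\mathbf Ef(x)-\widehat f\le\varepsilon$, using an expected number of*

$$O\big(n\sqrt\kappa\,\log(\Delta/\varepsilon)+n\log n\log2\kappa\big)$$

*function values. The implied constant is absolute. The same holds if the values used after line 1 have errors of at most $\varepsilon/(4C\Gamma)$, where $\Gamma=O(n^3\kappa^2\log^2n)$.*

*Proof.* By (6) and (A3), line 1 gives $L_i/\kappa\le d_i\le L_i$. Hence every run starts with $L_i/\kappa\le d_i<2L_i$. Also $\omega_j>\varepsilon/(4C\Gamma)$ for every $j$, so Theorem 3.3 applies to each run, conditionally on the past.

Let $\gamma_j$ be the error in $f$ after run $j$, with $\gamma_0:=f(x_0)-\widehat f$. Let $R_j$ be the quantity $R$ for run $j$. By (A3), $R_j^2\le2\kappa\gamma_{j-1}$. Therefore (23) gives

$$\mathbf E\gamma_j\le\tfrac14\mathbf E\gamma_{j-1}+2^{-j-1}\Delta,$$

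and $\mathbf E\gamma_j\le2^{-j}\Delta$ follows by induction.

It also follows that $n^2\,\mathbf ER_j^2/(N^2\omega_j)=O(\Gamma)$. By Jensen's inequality, the logarithm in (24) has expectation $O(\log(n\kappa))$ in each run. Its contribution to (11) is $O(\ell\log(n\kappa))=O(N)$ per run.

Since $d$ is kept from run to run, all runs together contain at most $n\lceil\log_2\kappa\rceil$ failed audits. Summing (11) over the runs proves the bound. □

### 4.2 Subspace steps

Line 6 of Algorithm 1 allows any heuristic. For example, after every $n$ steps one may try an iteration of `SSDFO`, with its subspace or quasi-Newton direction, and keep the result if it is better. If such an iteration is limited to $O(n)$ evaluations, all error bounds above remain valid and the cost grows by at most a constant factor.

## 5 Comparison with complete gradients

A DFO bound is often obtained from a gradient method by paying $n$ function values for each gradient. Theorem 3.3 cannot be obtained in this way. The construction below uses a smoothed maximum, as in Guzmán & Nemirovski [2].

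Let $\mathcal F_n$ be the class of functions that satisfy (A1) and (A2) with $2\le L_i\le4800n^2$ and $\|\widehat x\|_L^2\le2n$. We start at $x_0=0$ and call $x$ a *solution* if $f(x)-\widehat f\le n/32$.

**5.1 Theorem.** *Let $n\ge240$.*

*(i) For every $f\in\mathcal F_n$, Algorithm 1 with suitable parameters, depending only on $n$, returns a solution with probability at least $2/3$. It uses $O(n\log^2n)$ exact function values in expectation.*

*(ii) Consider any randomized method that visits at most $n/240$ points, including its output, and receives the exact value and gradient at each. There is an $f\in\mathcal F_n$ for which it visits a solution with probability at most $1/3$.*

*Proof.* (i) Apply Theorem 3.3 with $\alpha=0$, $d_i^0=2$, $\chi=2400n^2$, $\varepsilon=n/96$, and $N=111n$. Then use Markov's inequality.

(ii) *The functions.* Let $E_1,\dots,E_n$ be independent exponential variables with mean $1$. Call $i$ *stiff* if $E_i\le\ln2$, which has probability $\frac12$. Put $c:=40n$ and $v_i(x):=cx_i-nE_i$, and define

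$$\phi(x):=\max\Big\{\sum_{i\text{ stiff}}\big(\lambda_iv_i(x)-\tfrac12\lambda_i^2\big)\ \Big|\ \lambda\ge0,\ \sum_i\lambda_i\le1\Big\}.$$

The maximizer $\lambda$ is the Euclidean projection of $(v_i)_{i\text{ stiff}}$ onto the feasible set, and the gradient of $\phi$ is $c\lambda$. So $\phi$ is convex and nonnegative, and it depends only on the stiff variables. Its partial derivatives lie in $[0,c]$ and are $c^2$-Lipschitz.

Let $v_{\max}$ be the largest $v_i(x)$ over stiff $i$. Then $\phi(x)\ge v_{\max}-\frac12$. The maximizer has the form $\lambda_i=\max(v_i-\mu_0,0)$, and $\lambda_i\le1$ forces $\mu_0\ge v_{\max}-1$. Hence indices with $v_i\le v_{\max}-1$ can be omitted without changing the value or the gradient of $\phi$ at $x$.

Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Define the convex function

$$f(x):=H\Big(\sum_iH(1-x_i)+\phi(x)-\tfrac38n\Big).$$

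Since $0\le H'\le1$ and $H'$ is $1$-Lipschitz, (A2) holds with $L_i=2$ for nonstiff $i$. For stiff $i$ it holds with $L_i=1+c^2+(1+c)^2\le4800n^2$.

Suppose that at most $3n/4$ indices are stiff. By Hoeffding's inequality, this has probability at least $1-e^{-n/8}\ge\frac34$. Then $f$ vanishes at the indicator vector of the nonstiff indices, so $\widehat f=0$ and $f\in\mathcal F_n$.

*Points with small value.* Let $f(x)\le n/32$. Then $\sum_iH(1-x_i)+\phi(x)\le0.41n$, so $v_{\max}\le n$. Since $H(0.95)>0.45$, at least $n/20$ indices have $x_i>1/20$. None of them is stiff, for otherwise $v_i>2n-n\ln2>n$.

*Answering the queries.* We keep for each index an *exposure* $t_i\in[0,\ln2]$, initially $0$. An index is *hit* when $t_i$ reaches $E_i$. Then $E_i$ is disclosed to the method and $t_i$ is frozen.

For a query $x$, lower a level $\mu$ continuously from $+\infty$. Raise the exposure of each index not yet hit to $\min(\ln2,(cx_i-\mu)/n)$ whenever this number is larger than its current exposure. If the first new hit occurs at the level $\mu_1$, stop at $\mu_1-1$. If there is no new hit, continue until all remaining exposures equal $\ln2$.

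The first index hit has $v_i(x)=\mu_1$, so $\mu_1\le v_{\max}$. After the sweep, every undisclosed stiff index has $v_i(x)<\mu_1-1$. Hence the disclosed numbers determine $f(x)$ and $g(x)$.

Condition on the random choices of the method and on all earlier sweeps. By the memoryless property, the variables $E_i-t_i$ of the indices not yet hit are independent and exponential with mean $1$. The total exposure added before the first new hit therefore exceeds $u$ with probability at most $e^{-u}$. The last unit of the sweep adds at most $n\cdot\frac1n=1$. So after $T$ queries the expected total exposure is at most $2T$.

*Conclusion.* If a query has $f(x)\le n/32$, its sweep reaches a level below $n$. Each of the at least $n/20$ nonstiff indices with $x_i>1/20$ then has exposure $\ln2$, so the total exposure is at least $n/30$. By Markov's inequality, this has probability at most $60T/n\le\frac14$.

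Conditioning on the event that at most $3n/4$ indices are stiff raises the bound to at most $\frac13$. Some function of this event therefore has the required property. □

If exact gradients are charged at $n$ function values each, a method that forms a gradient at every point needs $\Omega(n^2)$ function values on $\mathcal F_n$. If it visits at most $K$ points per gradient, for example in a line search, it still needs $\Omega(n^2/K)$. Part (ii) concerns exact gradients and does not cover difference quotients with long steps.

## 6 Conclusion

For smooth convex DFO problems, an unknown scaling of the variables does not prevent acceleration. Our results establish the following:

- Given crude initial bounds on the coordinate Lipschitz constants, the known error bounds of accelerated coordinate descent are attained up to an absolute factor. The additional expected cost is nearly linear in $n$ and logarithmic in the initial uncertainty.
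- For strongly convex functions with a known bound $\kappa$ on the best scaled condition number, the leading cost falls from $n\kappa$ to $n\sqrt\kappa$ function values per constant error reduction.
- On some convex problems, single directional derivatives save a factor of order $n/\log^2n$ over complete gradients.

The method is randomized, and we report no numerical experiments. The admissible error in the function values is polynomially small and has not been optimized. The probes use dense directions, so the gain is in function evaluations and need not carry over to problems whose partial derivatives are much cheaper than their values. We do not know whether a deterministic method can attain the bound of Theorem 4.1.
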